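# Prediction, Consistency, Curvature, Controllability: When Low Curvature Constrains a Latent Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent models for locally-linear control are trained to predict the next observation, to agree with their encoder, and to have nearly linear dynamics. Which systems admit such a model, and what does near-linearity certify? For arbitrary stochastic encoders and decoders and additive latent noise, we show that the answer depends on the controllability of the linear part $(A,B)$, where $B\neq0$.

**1)** If $(A,B)$ is uncontrollable, every regular system has a model with arbitrarily small total-variation errors whose dynamics is arbitrarily $C^r$-close to $(A,B)$. Regular systems include finite-state systems that are continuous in the action, and bounded Lipschitz dynamics with nondegenerate Gaussian noise.

**2)** For $A=I$, the construction also controls the KL losses. Any model with regular latent dynamics can be replaced by a two-dimensional one with arbitrarily small curvature, at an arbitrarily small increase in its prediction and consistency losses.

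**3)** If $(A,B)$ is controllable, this universality fails. When the system is Lipschitz in the action in total variation, a $d$-dimensional model with worst-case errors $\varepsilon$ and $C^1$-distance $\kappa$ from $(A,B)$ yields an exactly linear model with $t$-step error $O(t(\varepsilon+\sqrt\kappa))$ for $t\ge d$. No smoothness of the encoder or decoder is needed.

We also prove that the encoders in 1) and 2) cannot in general be deterministic, or Gaussian with a fixed isotropic variance.

## 1 Introduction

A common way to control a system from images is to encode the images, learn dynamics for the codes, and run a locally-linear controller such as iLQR on those dynamics (Watter et al., 2015; Banijamali et al., 2018). Levine et al. (2020) asked which properties make a representation suitable for this procedure. Their answer, PCC, combines accurate *prediction*, *consistency* between the encoder and the latent dynamics, and low *curvature* of those dynamics. Curvature penalties remain in use in later world models (Shu et al., 2020; Wang et al., 2026).

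Two questions underlie this proposal. The first is whether the three requirements can be met together for a nonlinear system. The second is whether meeting them makes the linearized model a good predictor of that system. PCC allows stochastic encoders and decoders, so obstructions to linearization by a change of coordinates do not settle the first question. Taylor's theorem does not settle the second, because a decoder can magnify a small latent error.

In this paper we address both questions, and find that the dividing line is the Kalman rank condition. Our contributions are as follows.

1. We prove a dichotomy (Theorem 1). Arbitrarily small perturbations of a linear latent system with $B\ne0$ can represent every regular system if and only if the linear system is uncontrollable.
2. We flatten any model with regular latent dynamics into two dimensions, with an arbitrarily small increase in its KL losses (Theorem 2). With high probability, the linearization of the new model shows no effect of the actions on the observations.
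3. In the controllable case, we bound the observation-space error caused by linearization (Theorem 3). The bound assumes small worst-case model errors and a system that is Lipschitz in the action. It holds for every encoder and decoder.

The first two results concern unrestricted function classes. We do not claim that gradient training finds the models we construct.

## 2 Problem Formulation

Actions lie in a compact convex set $\mathcal U\subset\mathbb R^m$ with nonempty interior. Observations evolve under Markov kernels $P_u$ on a measurable space $\mathcal X$.

We write $K(z)$ for the law that a kernel $K$ assigns to $z$, and compose kernels from right to left. For an action sequence $U=(u_0,\dots,u_{t-1})$, let $K_U=K_{u_{t-1}}\cdots K_{u_0}$. The inequality $K\ge cK'$ means $K(z)\ge cK'(z)$ as measures for every $z$. Total variation is $\|\mu-\nu\|=\sup_S|\mu(S)-\nu(S)|$, and $\|K-K'\|=\sup_z\|K(z)-K'(z)\|$.

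A *model* consists of an encoder $E$, latent dynamics $F_u$, and a decoder $D$, all Markov kernels. Its worst-case prediction and consistency errors are

$$
\varepsilon_p=\sup_u\|P_u-DF_uE\|,\qquad \varepsilon_c=\sup_u\|EP_u-F_uE\|.
$$

The KL losses are expectations over a data distribution of transitions $(x,u,x')$:

$$
\begin{aligned}
R_3&=\mathbb E\,D_{\rm KL}\big(P_u(x)\,\|\,DF_uE(x)\big),\\
R_2''&=\mathbb E\,D_{\rm KL}\big(E(x')\,\|\,F_uE(x)\big),\\
\bar R_2&=\mathbb E\,D_{\rm KL}\big(EP_u(x)\,\|\,F_uE(x)\big).
\end{aligned}
$$

The names $R_3$ and $R_2''$ follow Levine et al. (2020). The loss $\bar R_2\le R_2''$ is the distributional form of consistency that enters their proofs.

We study nearly linear dynamics on $\mathbb R^d$:

$$
z'=f(z,u)+w,\qquad f(z,u)=Az+Bu+\varphi(z,u). \tag{1}
$$

The noise $w$ is independent of $(z,u)$, and $\varphi$ is defined on all of $\mathbb R^{d+m}$. The norm $\|\varphi\|_{C^r}$ is the supremum of the operator norms of its derivatives of orders $0,\dots,r$.

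The curvature loss $R_{\rm LLC}$ is the mean squared first-order Taylor remainder of $f$ under an $\mathcal N(0,\delta^2I)$ perturbation of $(z,u)$. Hence

$$
R_{\rm LLC}\le\tfrac14(d+m)(d+m+2)\,\delta^4\|\varphi\|_{C^2}^2 . \tag{2}
$$

Up to a model-independent term, the PCC loss is $\lambda_pR_3+\lambda_cR_2''+\lambda_{\rm cur}R_{\rm LLC}$. The pair $(A,B)$ is *controllable* if $[B,AB,\dots,A^{d-1}B]$ has rank $d$.

**Definition 1.** A family of kernels $K_u$ on $\mathcal Z$ is *regular* if, for every $\eta>0$, there are

- probability measures $G_1,\dots,G_J$,
- a finite measurable partition of $\mathcal Z$, and
- a finite relatively open cover $(O_i)$ of $\mathcal U$,

such that each cell $C$ and each $i$ have an index $j(C,i)$ with $K_u(z)\le e^\eta G_{j(C,i)}$ for all $z\in C$ and $u\in O_i$.

Two classes of examples are the relevant ones.

*Finite-state kernels that are continuous in $u$ are regular.* Near an action $u_i$, add a small constant to every entry of $K_{u_i}(z)$ and normalize.

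*The dynamics $z'=g(z,u)+w$ is regular* if $w$ is a nondegenerate Gaussian and $g$ is measurable, bounded, and Lipschitz in $u$ uniformly in $z$. Take a fine finite net $(u_i)$, and partition $\mathcal Z$ by the approximate values of all $g(z,u_i)$. The upper envelope of Gaussian densities with means in a ball has integral tending to one as the ball shrinks. Its normalization serves as $G_j$.

## 3 Low Curvature: A Controllability Perspective

Fix an integer $r\ge2$. Call $(A,B)$ *universal* if, for every regular system $P$ and every $\varepsilon>0$, there is a model of the form (1) with nondegenerate Gaussian noise and

$$
\varepsilon_p\le\varepsilon,\qquad\varepsilon_c\le\varepsilon,\qquad\|\varphi\|_{C^r}\le\varepsilon .
$$

Near a universal pair, the existence of an accurate low-curvature model places no restriction on a regular system. Theorem 1 (proved in Appendix A.3) identifies these pairs.

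**Theorem 1.** *A pair $(A,B)$ with $B\ne0$ is universal if and only if it is not controllable.*

### 3.1 Uncontrollable Latent Dynamics

The implementation of PCC has a skip connection from $z$ to $z'$, which makes $A=I$ the natural reference point. There we obtain a stronger statement, which covers the KL losses (see Appendix A.1).

**Theorem 2.** *Let $P$ be any system and $(E,F,D)$ any model with $F$ regular. Let $d\ge2$, let $B\in\mathbb R^{d\times m}$ have rank less than $d$, and let $\varepsilon>0$. There is a model $(\tilde E,\tilde F,\tilde D)$ on $\mathbb R^d$ with dynamics*

$$
z'=z+Bu+\varphi(z,u)+w,\qquad\|\varphi\|_{C^r}\le\varepsilon,
$$

*and nondegenerate Gaussian $w$, such that the following hold.*

*(i) For every data distribution, each of $R_3$, $R_2''$ and $\bar R_2$ is at most its original value plus $\varepsilon$.*

*(ii) For every action sequence of length $t\ge1$, we have $\tilde D\tilde F_U\tilde E\ge e^{-t\varepsilon}DF_UE$.*

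*(iii) There are orthonormal coordinates $z=(v,y)\in\mathbb R^{d-1}\times\mathbb R$ in which the encoder draws $v$ independently of $(x,y)$ and the decoder reads only $y$. Fix an initial observation and a sequence $U$ of length $T$. With probability at least $1-T\varepsilon$ over the initial code and the noise, $y_1,\dots,y_T$ are constant as functions of the actions near $U$. This also holds for noiseless rollouts.*

By (ii), the new model nearly preserves every open-loop prediction. By (iii), differentiating a typical rollout reveals none of the dependence of those predictions on the actions.

Rescaling the latent space could not give this result. The bound $\|\partial_zf-I\|\le\varepsilon$ is invariant under dilations, and for $d=m+1$ the matrix $B$ can have orthonormal columns.

**Corollary 1.** *For all nonnegative weights and every $\delta$, the infimum of the PCC loss over two-dimensional models is at most the infimum of $\lambda_pR_3+\lambda_cR_2''$ over all models with regular latent dynamics, on any latent space.*

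*If $P$ is regular, then $R_3$, $\bar R_2$ and $R_{\rm LLC}$ can be made simultaneously arbitrarily small in two dimensions. If, in addition, $\mathcal X$ is finite and $P_u(x)$ is deterministic on the support of the data, then $R_2''$ can be made small as well.*

The first claim follows from Theorem 2 and (2). For the others, apply the theorem to $E=D=\mathrm{Id}$ and $F=P$.

### 3.2 Controllable Latent Dynamics

Assume that the system is Lipschitz in the action:

$$
\|P_u-P_{u'}\|\le L_P|u-u'|. \tag{3}
$$

This holds for dynamics that are uniformly Lipschitz in $u$ and have nondegenerate additive Gaussian noise.

Fix a smooth probability density $g$ with compact support in the interior of $\mathcal U$. For $\rho\in(0,1]$, let $F^0_u$ be the exactly linear dynamics

$$
z'=Az+B\big((1-\rho)u+\rho\zeta\big)+w,\qquad\zeta\sim g,
$$

where $\zeta$ is drawn independently at each step. Thus we delete $\varphi$ and dither the action slightly. Theorem 3 (see Appendix A.2) shows that the original encoder and decoder still work with $F^0$.

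**Theorem 3.** *Let $(A,B)$ be controllable and let $P$ satisfy (3). Consider a model of the form (1), with any encoder, decoder and noise law, such that $\varepsilon_p,\varepsilon_c\le\varepsilon$ and $\|\varphi\|_{C^1}\le\kappa$, where $\kappa\in(0,1]$. Set $\rho=\sqrt\kappa$. For every action sequence of length $t\ge d$,*

$$
\max\Big\{\|P_U-DF^0_UE\|,\ \|EP_U-F^0_UE\|\Big\}\le t\,e_0,
\qquad e_0=\varepsilon+C(1+L_P)\sqrt\kappa .
$$

*The constant $C$ depends only on $A$, $B$, $\mathcal U$ and $g$.*

To apply this to control, take costs $c_t\in[0,c_{\max}]$ for $t\le T$ that do not depend on the observation when $t<d$. The true open-loop objective and that of $(E,F^0,D)$ differ by at most $T(T+1)c_{\max}e_0/2$ at every plan. An optimal plan for the linear model is therefore within $T(T+1)c_{\max}e_0$ of optimal on the true system. This bounds the price of linearizing. It does not assert convergence of iLQR, since the decoded cost may be nonconvex.

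A local curvature bound suffices for the hypothesis on $\varphi$. Suppose that, for all $x$ and $u$, the point $(z,u)$ with $z\sim E(x)$ lies in a fixed ball of radius $R$ with probability at least $1-\varepsilon$. Suppose also that $\|\nabla^2f\|\le\kappa$ on the concentric ball of radius $2R$. Take $(A,B)$ to be the Jacobians at the center, absorb the constant term into $w$, and cut off the Taylor remainder between the two balls. This gives $\|\varphi\|_{C^1}\le C_R\kappa$ and raises $\varepsilon_p$ and $\varepsilon_c$ by at most $\varepsilon$.

## 4 Instantiating the Almost-Flat Model

We replace the given dynamics in several stages, each of which is an approximate intertwining. Throughout, $0<\eta\le1/10$, and $O(\eta)$ hides absolute constants only.

**Definition 2.** A family $K'_u$ *$\eta$-simulates* $K_u$ if there are kernels $\Lambda$ and $\Delta$, independent of $u$, with

$$
K'_u\Lambda\ge e^{-\eta}\Lambda K_u,\qquad\Delta K'_u\Lambda\ge e^{-\eta}K_u\qquad\text{for all }u. \tag{4}
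$$

Simulations compose, and their errors add. The same is true when (4) is replaced by the corresponding total-variation bounds, which (4) implies. The first inequality together with $\Delta\Lambda\ge e^{-\eta}\mathrm{Id}$ gives a $2\eta$-simulation.

### 4.1 Reduction to Permutations

A map that is $C^1$-close to the identity is invertible, whereas a system may merge states. We first remove this mismatch (see Appendix B.1). We identify each permutation $a\in S_N$ with its deterministic kernel on $[N]=\{1,\dots,N\}$.

**Lemma 1.** *Every regular family is $O(\eta)$-simulated by a family $\Pi_u=\sum_{a\in S_N}p_a(u)\,a$ for some $N\ge2$. The weights $p_a$ are smooth on $\mathbb R^m$, sum to one, have bounded derivatives of every order, and are bounded below by a positive constant.*

### 4.2 From Permutations to Small Displacements

A *cascade* is a family of maps $\Gamma_a$ of $Y=\mathbb Z_q^k$ of the form

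$$
(\Gamma_ay)_j=y_j+h_{a,j}(y_1,\dots,y_{j-1}).
$$

Each $\Gamma_a$ is a bijection. No counter influences its own increment, so storing later counters at finer scales makes all derivatives of the increments small.

A cascade generates a solvable group, and so it cannot track $S_N$ exactly when $N\ge5$. It can, however, track $S_N$ on almost all states (see Appendix B.2).

**Lemma 2.** *For every $N\ge2$ and $\beta>0$ there are a cascade $(\Gamma_a)_{a\in S_N}$ and a coloring $c:Y\to[N]$ such that, outside a fraction $\beta$ of $Y$,*

$$
c(\Gamma_ay)=a(c(y))\qquad\text{for all }a\in S_N .
$$

The proof works like a gimbal with many redundant rings. Each new ring absorbs a commuting part of the rotation left over by the earlier rings.

We then place the counters on a line (see Appendix B.3).

**Lemma 3.** *Let $N\ge2$ and $\kappa'>0$. There are smooth functions $\psi_a$ supported in $[-1,1]$ with $\|\psi_a\|_{C^r}\le\kappa'$, a number $\tau_0>0$, and kernels $\Lambda_0:[N]\to\mathbb R$ and $\Delta_0:\mathbb R\to[N]$ with the following properties.*

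*Each $\Lambda_0(i)$ has a density and gives mass $1-O(\eta)$ to $[-1,1]$. For $0\le\tau\le\tau_0$, the kernels $H_a(y)=\mathcal N(y+\psi_a(y),\tau^2)$ satisfy*

$$
H_a\Lambda_0(i)\ge e^{-O(\eta)}\Lambda_0(a(i)),\qquad\Delta_0\Lambda_0\ge e^{-O(\eta)}\mathrm{Id}.
$$

### 4.3 Selecting a Permutation with Additive Noise

It remains to choose $a$ with probability close to $p_a(u)$. We read this choice from the fractional part of a noisy coordinate.

Order $S_N$ and put $s_a=\sum_{b<a}p_b$. Take a smooth $\theta:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals one on $[\eta/2,1-\eta/2]$. Define

$$
\chi_a(t,u)=\sum_{n\in\mathbb Z}\theta\!\left(\frac{t-n-s_a(u)}{p_a(u)}\right). \tag{5}
$$

These functions have bounded derivatives. Let $I_a(u)=s_a(u)+p_a(u)\,(\eta/2,1-\eta/2)$, an open interval of length $(1-\eta)p_a(u)$. When $t\bmod1\in I_a(u)$, we have $\chi_a=1$ and all other $\chi_b$ vanish.

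## 5 Relation to Previous Approaches

The closest result to Theorem 3 is Lemma 4 of Levine et al. (2020). It assumes a nominal trajectory near the optimal one. Its proof also uses the Lipschitz constant of the observation cost for the latent cost, which requires control of the decoder. Theorem 3 bounds the linearization error for all plans and all decoders, under controllability and (3).

Wang et al. (2026) bound the conditioning of planning for exactly linear latent dynamics with $A$ near $I$. Das et al. (2026) bound latent curvature through the conditioning and derivatives of a deterministic encoder, and parameterize affine latent dynamics so that they are controllable. Our dichotomy gives a further reason for that design: controllability is what turns near-linearity into a restriction on the observed system.

Obstructions to linear immersions, such as those of Liu et al. (2025), concern continuous deterministic encoders. Berger et al. (2025) realize general diffeomorphisms as renormalizations of near-identity maps, using many iterates per step. Our simulation uses one latent step per action.

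Intertwinings of Markov kernels go back at least to Rogers and Pitman (1981), and the exact theory of cascades is due to Krohn and Rhodes (1965). Abért and Elek (2012, Theorem 11) showed that finite $p$-groups approximately simulate finite solvable groups, and they expected the same for all finite groups. Lemma 2 is a statement of that kind. It serves here as a tool, and we claim no priority for it.

The proofs also borrow history registers (Bennett, 1973), almost-invariant weights (Følner, 1955), successive removal of exponential factors (Wei and Norman, 1963), and hyperplane rounding (Goemans and Williamson, 1995). Using controllability to obtain total-variation estimates is a standard technique for Markov processes (Meyn and Tweedie, 1993; Shirikyan, 2015).

## 6 Ablation Analysis

The construction uses a nonzero perturbation and a rich stochastic encoder. Neither can be dropped.

Fix distinct actions $u^0,u^1,u^2\in\mathcal U$. In the *three-state system*, they apply $a_0=\mathrm{id}$, $a_1=(1\,2)$ and $a_2=(2\,3)$. In the *two-state system*, $u^0$ keeps the state and $u^1$ swaps it. Extend both systems to $\mathcal U$ by Lipschitz mixtures of these permutations. They are then regular and satisfy (3). The following bounds are proved in Appendix C.

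**Proposition 1.** *Consider models of the form (1), with any $d$, $A$, $B$ and noise law.*

*(a) For the three-state system, if $\varphi=0$, then $\max(\varepsilon_p,\varepsilon_c)\ge1/10$.*

*(b) For the two-state system, suppose $E(x)=\mathcal N(\mu_x,\sigma^2I)$ with $\sigma\ge0$, and $\varphi$ is $\kappa$-Lipschitz in $z$. Then $\kappa+2\varepsilon_p+2\varepsilon_c\ge1$.*

Part (a) and Theorem 1 show that the best attainable error can jump at zero curvature. Part (b) shows that restricting the encoder family is a second way to make near-linearity informative.

## 7 Conclusion

With unrestricted stochastic encoders, one latent direction that the linear part cannot steer is enough to hold any regular system at arbitrarily small curvature. When the linear part is controllable and the system is Lipschitz in the action, small worst-case errors and near-linearity certify an exactly linear predictor. This supports adding a quantitative controllability requirement to the three PCC principles. Open problems include extending the KL statement to every uncontrollable pair, and extending Theorem 3 to state-dependent latent noise.

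## A Technical Proofs of Section 3

### A.1 Proof of Theorem 2

**Construction.** Apply Lemma 1 to $F$, obtaining $\Pi_u$, and form the functions (5). Rotate coordinates so that the last row of $B$ vanishes, and call the remaining block $B_1$. Define $\tilde F$ by

$$
v'=v+B_1u+w_v,\qquad y'=y+\sum_a\chi_a(v_1/\lambda,u)\,\psi_a(y)+w_y,
$$

with independent $w_v\sim\mathcal N(0,I)$ and $w_y\sim\mathcal N(0,\tau_0^2)$. Choose the parameters in the following order.

1. Take $\lambda\in(0,1]$ so small that $(w_v)_1/\lambda\bmod1$ has density at least $1-\eta$.
2. Take $\alpha\in(0,\eta]$ with $\alpha|B_1u|\le\eta$ on $\mathcal U$ and $\alpha\,\mathbb E|w_v|\le\eta\inf_{a,u}p_a(u)$.
3. Take $\psi_a$ and $\tau_0$ from Lemma 3, with $\kappa'$ so small that $\|\varphi\|_{C^r}\le\varepsilon$. The product rule allows this, because $\lambda$ and the $\chi_a$ are already fixed.

**Simulation.** Let $v$ have density $\nu(v)\propto e^{-\alpha|v|}$, and let $\mathcal E_a$ be the event $v_1/\lambda\bmod1\in I_a(u)$. We have

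$$
\nu(v'-B_1u-w_v)\ge e^{-\eta}e^{-\alpha|w_v|}\,\nu(v').
$$

Integrate over those $w_v$ for which $v=v'-B_1u-w_v$ belongs to $\mathcal E_a$. These have probability at least $(1-\eta)^2p_a(u)$. Since $e^{-\alpha|w_v|}\ge1-\alpha|w_v|$, the law of $v'$ restricted to $\mathcal E_a$ has density at least

$$
e^{-\eta}\big[(1-\eta)^2p_a(u)-\alpha\,\mathbb E|w_v|\big]\nu(v')\ge e^{-O(\eta)}p_a(u)\,\nu(v').
$$

On $\mathcal E_a$, the coordinate $y$ moves by $H_a$, independently of $v'$. Lemma 3 therefore gives

$$
\tilde F_u\big(\nu\otimes\Lambda_0(i)\big)\ge e^{-O(\eta)}\sum_ap_a(u)\,\nu\otimes\Lambda_0(a(i)).
$$

Reading $y$ through $\Delta_0$, we see that $\tilde F$ $O(\eta)$-simulates $\Pi$, and hence $F$. Choose $\eta$ so that the total error and $2\eta$ are both at most $\varepsilon$. With $\Lambda,\Delta$ the composed kernels, set $\tilde E=\Lambda E$ and $\tilde D=D\Delta$.

**Claim (i).** By (4),

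$$
\tilde D\tilde F_u\tilde E\ge e^{-\varepsilon}DF_uE,\qquad\tilde F_u\tilde E\ge e^{-\varepsilon}\Lambda F_uE .
$$

If $\mu_2\ge e^{-\varepsilon}\mu_1$, then $D_{\rm KL}(\mu\|\mu_2)\le D_{\rm KL}(\mu\|\mu_1)+\varepsilon$. This proves the claim for $R_3$. For $R_2''$ and $\bar R_2$, use the same fact and then remove $\Lambda$ from both arguments by the data-processing inequality.

**Claim (ii).** Apply the first inequality of (4) to the first $t-1$ steps, and the second to the last step.

**Claim (iii).** At time $t$, the vector $v$ equals its initial value plus an independent shift. The density of $v_1/\lambda\bmod1$ therefore has an $\alpha\lambda$-Lipschitz logarithm, and is at most $e^\eta\le2$. The complement of $\bigcup_aI_a(u_t)$ has length $\eta$.

So with probability at least $1-2T\eta$, the phase lies in one of these intervals at every step. This condition is open in $U$. Nearby plans select the same permutations and produce the same values of $y$. ∎

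### A.2 Proof of Theorem 3

A bar will denote averaging over the dithered action $(1-\rho)u+\rho\zeta$, which lies in $\mathcal U$ by convexity. Kernels contract total variation. Telescoping and then averaging gives

$$
\|\bar F_UE-E\bar P_U\|\le t\varepsilon,\qquad
\|D\bar F_UE-\bar P_U\|\le t\varepsilon,\qquad
\|\bar P_U-P_U\|\le tL_P\rho\operatorname{diam}\mathcal U. \tag{6}
$$

The second bound uses consistency for $t-1$ steps and prediction for the last one.

We claim that every block $U$ of length $j$, with $d\le j<2d$, satisfies

$$
\|\bar F_U-F^0_U\|\le C\kappa/\rho. \tag{7}
$$

Fix the initial latent state and the noises $w_0,\dots,w_{j-1}$. Regard the final state of (1) as a function of the applied actions $\mathbf u\in\mathbb R^{mj}$:

$$
z_j=b+\mathcal C\mathbf u+e(\mathbf u),\qquad
\mathcal C=[A^{j-1}B,\dots,B],\qquad
e(\mathbf u)=\sum_{i<j}A^{j-1-i}\varphi(z_i,\mathbf u_i).
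$$

The linear model ends at $b+\mathcal C\mathbf u$, with the same $b$. Since $j<2d$ and $\kappa\le1$, the derivatives of the $z_i$ in $\mathbf u$ are bounded by a constant. Thus $\|e\|_{C^1}\le C\kappa$.

By controllability, $\mathcal C$ has a right inverse $\mathcal C^+$. Put $\Theta_s=\mathrm{id}+s\,\mathcal C^+e$ for $s\in[0,1]$. Then $z_j=b+\mathcal C\,\Theta_1(\mathbf u)$.

We may assume that $\kappa$ is below a small constant, since otherwise (7) is trivial. Each $\Theta_s$ is then a diffeomorphism with Jacobian determinant $1+O(C\kappa)\ge1/2$.

The dithered action vector has a density $g_\rho$ with $\|\nabla g_\rho\|_{L^1}\le C/\rho$. By a change of variables, twice the total variation between this law and its image under $\Theta_1$ is

$$
\int\big|g_\rho(\Theta_1\mathbf u)\det\nabla\Theta_1-g_\rho(\mathbf u)\big|\,d\mathbf u
\le C\kappa+C\kappa\int_0^1\!\!\int|\nabla g_\rho|(\Theta_s\mathbf u)\,d\mathbf u\,ds
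\le C\kappa/\rho .
$$

Applying the map $\mathbf u\mapsto b+\mathcal C\mathbf u$ and averaging over the noises proves (7).

Every sequence of length $t\ge d$ splits into such blocks, so $\|\bar F_U-F^0_U\|\le Ct\kappa/\rho$. Combining this with (6) at $\rho=\sqrt\kappa$ completes the proof. ∎

### A.3 Proof of Theorem 1

**Controllable pairs are not universal.** Consider a model of the three-state system with $\varepsilon_p\le\varepsilon$. Suppose there are translations $\mathcal T_1,\mathcal T_2$ of $\mathbb R^d$ with

$$
\|E(a_ix)-\mathcal T_iE(x)\|\le2e_1\qquad\text{for all }x\text{ and }i=1,2. \tag{8}
$$

Translations commute, so $\|E(a_1a_2x)-E(a_2a_1x)\|\le8e_1$. The two states are distinct, and $DF_{u^0}$ recovers each from its encoding with error at most $\varepsilon$. Hence

$$
1-2\varepsilon\le8e_1. \tag{9}
$$

Now suppose that also $\varepsilon_c\le\varepsilon$ and $\|\varphi\|_{C^1}\le\varepsilon\le1$. Apply Theorem 3, with $\kappa=\varepsilon$, to the sequences $U^i=(u^0,\dots,u^0,u^i)$ of length $d$. The kernel $F^0_{U^i}$ is $F^0_{U^0}$ followed by translation by $(1-\rho)B(u^i-u^0)$. So (8) holds with $e_1=de_0$. This contradicts (9) for small $\varepsilon$.

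**Uncontrollable pairs are universal.** By Lemma 1, it suffices to model $\Pi_u$ with total-variation errors $O(\eta)$.

Write $z=(v,y)$, where $v$ lies in the controllable subspace and $y$ in its orthogonal complement. Both spaces are nontrivial. The linear dynamics reads

$$
v'=A_1v+A_3y+B_1u,\qquad y'=A_2y .
$$

We will carry the line of Lemma 3 along a long orbit of the $y$-dynamics.

*The orbit.* Choose $\tilde A=A_2+\gamma I$ to be invertible with no eigenvalue a root of unity. Only countably many $\gamma$ are excluded. Let $\varphi_0(y)$ be $\gamma y$ times a fixed smooth cutoff equal to one on the unit ball, and take $\gamma$ so small that $\|\varphi_0\|_{C^r}\le\varepsilon/2$.

Put $n=\lceil1/\eta\rceil$. For a small vector $o\ne0$, the points $\tilde A^ko$ with $1\le k\le n+1$ are distinct and lie in the open unit ball. For small $s>0$, the maps

$$
\iota_k(t)=\tilde A^k(o+st)
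$$

therefore send the ball $\{|t|\le3\}$ to disjoint subsets of the unit ball.

*The perturbation.* Write $t=(t_1,t_\perp)$, and let $\mathbf e_1$ be the first coordinate vector. Take a smooth cutoff $\vartheta$ that equals one on $\{|t|\le2\}$ and is supported in $\{|t|<3\}$. For $k\le n$ and $|t|\le3$, define

$$
\Psi_a(\iota_k(t))=s\,\psi_a(t_1)\,\vartheta(t)\,\tilde A^{k+1}\mathbf e_1,
$$

and set $\Psi_a=0$ elsewhere. Let

$$
\varphi(z,u)=\Big(0,\ \varphi_0(y)+\sum_a\chi_a(v_1,u)\Psi_a(y)\Big).
$$

All other objects are now fixed, so a small enough $\kappa'$ in Lemma 3 gives $\|\varphi\|_{C^r}\le\varepsilon$.

For the moment, use noise $(\sigma\xi,0)$ with $\xi$ standard Gaussian. If $k\le n$, $|t_1|\le1$, $|t_\perp|\le1$ and $v_1\bmod1\in I_a(u)$, then one step sends

$$
\iota_k(t_1,t_\perp)\ \longmapsto\ \iota_{k+1}\big(t_1+\psi_a(t_1),\,t_\perp\big). \tag{10}
$$

*The encoder and decoder.* Put $\Sigma_1=I$ and $\Sigma_{k+1}=A_1\Sigma_kA_1^\top+I$. To encode $i$, draw independently

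- $k$ uniformly from $[n]$,
- $t_1\sim\Lambda_0(i)$, and
- $t_\perp$ uniformly from the unit ball (omitted if $y$ is scalar).

Output $y=\iota_k(t)$ and $v=\sigma\bar v$, where $\bar v\sim\mathcal N(0,\Sigma_k)$ given $k$ and $t$.

The decoder recovers $t_1$ on the disjoint sets $\iota_k(\{|t|\le3\})$ and applies $\Delta_0$. Elsewhere it is arbitrary. It inverts the encoder with probability $1-O(\eta)$.

*The errors.* Condition on $k$ and on $t$ with $|t_1|\le1$. Then

$$
v'/\sigma=A_1\bar v+\xi+(A_3y+B_1u)/\sigma .
$$

The last term can be absorbed into $\xi$ at a total-variation cost that tends to zero uniformly as $\sigma\to\infty$. The pair $(\bar v,A_1\bar v+\xi)$ is a nondegenerate Gaussian. Given its second component, $\bar v_1$ is Gaussian with a fixed positive variance, so the conditional density of $\sigma\bar v_1\bmod1$ tends uniformly to one.

Thus, for large $\sigma$, the pair $(v_1\bmod1,\,v')$ is within $\eta$ of $\mathrm{Unif}[0,1)\otimes\mathcal N(0,\sigma^2\Sigma_{k+1})$, uniformly in $k$, $t$ and $u$.

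The uniform phase misses the intervals $I_a(u)$ with probability $\eta$. Replacing the law of $k+1$ by that of $k$ costs $1/n\le\eta$. Together with (10) and Lemma 3 at $\tau=0$, this gives $\|F_uE-E\Pi_u\|=O(\eta)$. Applying the decoder gives $\|DF_uE-\Pi_u\|=O(\eta)$.

Finally, the $N$ laws $E(i)$ have densities on $\mathbb R^d$. Sufficiently small isotropic Gaussian noise in $y$ moves each of them, and hence every mixture of them, by at most $\eta$. Adding this noise makes $w$ nondegenerate and preserves both bounds. ∎

## B Technical Proofs of Section 4

### B.1 Proof of Lemma 1

**Discretization.** Take the objects of Definition 1. Put $\bar G=J^{-1}\sum_jG_j$, and choose versions $r_j=dG_j/d\bar G$ with values in $[0,J]$. Refine the partition to a finite one on whose cells every $r_j$ varies by at most $\eta$.

Let $\Lambda$ send a point to its cell, and let $(\omega_i)$ be a continuous partition of unity subordinate to $(O_i)$. Define

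$$
Q_u(C)=\sum_i\omega_i(u)\,\Lambda G_{j(C,i)},\qquad
\Delta(C)=\frac{\bar G(\cdot\mid C)+\eta\bar G}{1+\eta},
$$

where $\bar G(\cdot\mid C)=\bar G$ for null cells.

For $z\in C$ we have $K_u(z)\le e^\eta\sum_i\omega_i(u)G_{j(C,i)}$. Hence $Q_u\Lambda\ge e^{-\eta}\Lambda K_u$. On a non-null cell $C$, the density of $\Delta\Lambda G_j$ with respect to $\bar G$ is

$$
\frac{G_j(C)/\bar G(C)+\eta}{1+\eta}\ge\frac{r_j}{1+\eta}.
$$

Hence $\Delta Q_u\Lambda\ge e^{-2\eta}K_u$.

Identify the cells with $\mathbb Z_M$. Then $Q_u$ is a mixture of the maps $h:\mathbb Z_M\to\mathbb Z_M$, with continuous weights $\prod_xQ_u(x)(\{h(x)\})$.

**Reversibility.** Let $\Omega$ consist of a symbol $*$ and all words over $\mathbb Z_M$ of lengths $1,\dots,2L+1$. Take weights $w_k\propto e^{-\eta|k-L-1|}$ with sum $1-\eta$, and choose $L$ so large that $w_1\le\eta^2/M$. Encode $x$ by

$$
\Lambda'(x)=\eta\,\delta_*+\sum_kw_k\,\mathrm{Unif}(\mathbb Z_M^{k-1})\otimes\delta_x .
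$$

Reading the last letter recovers $x$ with probability at least $1-\eta$.

Given $h$, draw $s$ uniformly from $\mathbb Z_M$. Map each word $(\mathbf x,x)$ of length at most $2L$ to $(\mathbf x,x+s,h(x))$. Using an independent coin, map $*$ to the one-letter word $(s)$ with probability $\eta$, and to itself otherwise. Every outcome is an injection, which we extend to a permutation of $\Omega$.

The image of $\Lambda'(x)$ under this random permutation is at least

$$
\eta(1-\eta)\delta_*+\frac{\eta^2}{M}\delta_{(h(x))}+\sum_{k\le2L}w_k\,\mathrm{Unif}(\mathbb Z_M^k)\otimes\delta_{h(x)}\ \ge\ (1-\eta)\,\Lambda'(h(x)).
$$

Here we used $w_k\ge e^{-\eta}w_{k+1}$. Averaging over $h$ gives an $O(\eta)$-simulation by permutations of $N=|\Omega|$ points, with continuous weights $p_a$.

**Smoothing.** Extend $p_a$ to $\mathbb R^m$ by nearest-point projection onto $\mathcal U$, and mollify $(1-\eta)p_a+\eta/N!$. At a small enough mollification scale, the result is at least $(1-\eta)p_a$ on $\mathcal U$. It has all the stated properties. ∎

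### B.2 Proof of Lemma 2

Regard permutations as matrices in the unitary group $\mathrm U(N)$. Let $\varrho$ be the bi-invariant geodesic distance induced by the Frobenius norm. We use three standard facts.

- Every unitary $\omega$ is $e^X$ for a skew-Hermitian $X$ with $\|X\|_F=\varrho(I,\omega)\le\pi\sqrt N$.
- For skew-Hermitian $X,X'$, we have $\varrho(e^X,e^{X'})\le\|X-X'\|_F$. Indeed, the derivative of the exponential in direction $V$ is $\int_0^1e^{sX}Ve^{(1-s)X}ds$.
- For a uniform unit vector $b\in\mathbb C^N$, we have $\mathbb E|b^*Xb|^2=(|\operatorname{tr}X|^2+\|X\|_F^2)/(N(N+1))$.

For a cascade on $Y$ and a map $\xi:Y\to\mathrm U(N)$, let the *defect* $\mathcal D$ be the root mean square of $\varrho(\xi(\Gamma_ay),a\xi(y))$ over uniform $(a,y)$. Start with one point and $\xi=I$, so that $\mathcal D\le\pi\sqrt N$.

**Reducing the defect.** Write

$$
\xi(\Gamma_ay)^{-1}a\,\xi(y)=e^{X_a(y)},
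$$

with $X_a(y)$ as in the first fact. Let $X^{\rm diag}$ denote the diagonal part of $X$ in an orthonormal basis. For a Haar-random basis, the third fact gives $\mathbb E\|X^{\rm diag}\|_F^2\ge\|X\|_F^2/(N+1)$. Some basis therefore satisfies

$$
\operatorname*{avg}_{a,y}\|X_a(y)-X_a(y)^{\rm diag}\|_F^2\le\frac N{N+1}\mathcal D^2 .
$$

Let $\mathbb H\cong\mathbb Z_q^N$ be the group of matrices that are diagonal in this basis, with $q$-th roots of unity on the diagonal. Choose $h_a(y)\in\mathbb H$ within distance $\pi\sqrt N/q$ of $\exp(X_a(y)^{\rm diag})$. On $Y\times\mathbb H$, set

$$
\Gamma'_a(y,t)=(\Gamma_ay,\ h_a(y)t),\qquad\xi'(y,t)=\xi(y)\,t .
$$

This is a cascade with $N$ more counters, and

$$
\xi'(\Gamma'_a(y,t))^{-1}a\,\xi'(y,t)=t^{-1}h_a(y)^{-1}e^{X_a(y)}\,t .
$$

Bi-invariance removes $t$ from the distance to the identity. The second fact and Minkowski's inequality now give

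$$
\mathcal D'\le\sqrt{\frac N{N+1}}\,\mathcal D+\frac{\pi\sqrt N}q .
$$

After $n$ rounds,

$$
\mathcal D\le\pi\sqrt N\left[\Big(\frac N{N+1}\Big)^{n/2}+\frac{2(N+1)}q\right].
$$

This is arbitrarily small for large $n$ and $q$.

**Coloring.** Draw a standard Gaussian $\zeta\in\mathbb C^N$, and let $c(y)$ be the index that maximizes $\operatorname{Re}(\xi(y)\zeta)_i$. Almost surely there are no ties. The maximizing index for $a\xi(y)\zeta$ is $a(c(y))$.

If two unitaries $V,V'$ give different maximizers, then for some $i<j$ the real parts of $(V\zeta)_i-(V\zeta)_j$ and $(V'\zeta)_i-(V'\zeta)_j$ have different signs. For fixed $i,j$, this has probability $1/\pi$ times the angle between $V^*(\mathbf e_i-\mathbf e_j)$ and $V'^*(\mathbf e_i-\mathbf e_j)$ in $\mathbb R^{2N}$. That angle is at most $\varrho(V,V')$.

By a union bound over $i$, $j$ and $a$, the expected exceptional fraction is at most $N!\,N^2\mathcal D/(2\pi)$. Make this at most $\beta$, and fix a $\zeta$ that does at least as well as the expectation. ∎

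### B.3 Proof of Lemma 3

**Step 1: from rare errors to domination.** Choose an integer $R\ge1$ with $Ne^{-\eta(R-1)}\le\eta^2$. Apply Lemma 2 with $(2N!+1)^R\beta\le\eta/N$, and let $\mathcal B$ be the exceptional set. In the undirected graph with edges $\{y,\Gamma_ay\}$, define

$$
\gamma(y)=e^{-\eta\max\{R-\operatorname{dist}(y,\mathcal B),\,0\}},\qquad W_i(y)=\eta+N\gamma(y)\mathbf 1[c(y)=i].
$$

We claim that, for every $y$,

$$
W_{a(i)}(\Gamma_ay)\le e^\eta W_i(y). \tag{11}
$$

If $y\notin\mathcal B$, the two indicators agree and $\gamma$ changes by a factor of at most $e^\eta$. If $y\in\mathcal B$, the left side is at most $\eta+\eta^2\le e^\eta\eta$. This proves (11).

The maps $\Gamma_a$ are bijections and $S_N$ is transitive, so each color occupies a fraction within $\beta$ of $1/N$. Also, $\gamma=1$ outside a fraction $\eta/N$ of $Y$. Hence the mean of $W_i$ lies in $[1-\eta,1+2\eta]$, and points of color $i$ contribute at least $1-2\eta$ to it.

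Let $\Lambda_1(i)$ be $W_i$ normalized to a probability measure. By (11),

$$
\Gamma_a\Lambda_1(i)\ge e^{-O(\eta)}\Lambda_1(a(i)).
$$

The coloring recovers $i$ from $\Lambda_1(i)$ with probability $e^{-O(\eta)}$.

**Step 2: placing the counters on a line.** Represent each increment $h_{a,j}$ by an integer in $[0,q)$. This lifts $\Gamma_a$ to a bijection $\hat\Gamma_a$ of $\mathbb Z^k$ that moves points by at most $q$ in the sup norm $|\cdot|$.

Let $L\ge32$ be a large integer. Put $\lambda_0=1$ and $\lambda_{j+1}=\lambda_j^r/L^2$. Then $2L\sum_{l>j}\lambda_l\le\lambda_j/8$.

For $n\in\mathbb Z^j$ with $0\le j\le k$, let $\ell(n)=\sum_{i\le j}\lambda_in_i$. Distinct $n\in\mathbb Z^j$ with $|n|\le L$ have positions at least $7\lambda_j/8$ apart. Fix a smooth $b$ that equals one on $[-1/4,1/4]$ and is supported in $(-1/3,1/3)$. Define

$$
\psi_a(t)=\sum_{j=0}^{k-1}\lambda_{j+1}\sum_{n\in\mathbb Z^j,\ |n|\le L}h_{a,j+1}(n\bmod q)\ b\!\left(\frac{t-\ell(n)}{\lambda_j}\right).
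$$

This function is supported in $[-1,1]$. For each $j$ the bumps have disjoint supports, so

$$
\|\psi_a\|_{C^r}\le kq\,\|b\|_{C^r}/L^2 .
$$

For large $L$ this is at most $\kappa'$.

For $n\in\mathbb Z^k$ with $|n|\le L$, call $\{t:|t-\ell(n)|\le\lambda_k/8\}$ the *core* of $n$. On this core, the bump belonging to each proper prefix of $n$ equals one. Thus $\mathrm{id}+\psi_a$ translates the core rigidly, taking $\ell(n)$ to $\ell(\hat\Gamma_an)$.

**Step 3: the densities.** Let $w(n)$ be $e^{-\eta|n|/q}$, normalized to have sum one on each residue class modulo $q$. The normalizing constants are at least $e^{-\eta}$ and are within a factor $e^\eta$ of each other. Hence

$$
w(n)\ge e^{-2\eta}w(\hat\Gamma_an),\qquad w(n)\le e^\eta e^{-\eta|n|/q}.
$$

Put $s=\lambda_k/L$ and $\nu(t)=e^{-|t|}/2$. For $y\in Y$, define

$$
M_y(t)=\eta\,\nu(t)+\sum_{n\equiv y,\ |n|\le L}\frac{w(n)}{2s}\,e^{-|t-\ell(n)|/s}.
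$$

For large $L$, its total mass lies in $[1,1+\eta]$.

In this sum, call the terms with $|n|>L-q$, together with the parts of the other terms outside their cores, the *remainder*. Since $|\ell(n)|\le1$ and $s\le1/2$,

$$
\frac1{2s}e^{-|t-\ell(n)|/s}\le\frac es\,e^{-|t-\ell(n)|/(2s)}\,\nu(t).
$$

The remainder is therefore at most

$$
(2L+1)^k\,\frac{e^{1+\eta}}s\,\max\big\{e^{-L/16},\,e^{-\eta(L-q)/q}\big\}\,\nu(t).
$$

Now $1/s$ is a fixed power of $L$. For large $L$, the remainder is thus at most $\eta^2\nu\le\eta M_y$.

Push $M_y$ forward by $\mathrm{id}+\psi_a$. For large $L$, the image of $\nu$ is at least $e^{-\eta}\nu$, because $\psi_a$ is $C^1$-small. Every $n'\equiv\Gamma_ay$ with $|n'|\le L-q$ equals $\hat\Gamma_an$ for a unique $n$, and this $n$ satisfies $n\equiv y$ and $|n|\le L$. By Step 2, the core of $n$ is carried onto the core of $n'$. Only the remainder of $M_{\Gamma_ay}$ is left unaccounted for, so

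$$
(\mathrm{id}+\psi_a)_\#M_y\ge e^{-2\eta}(1-\eta)\,M_{\Gamma_ay}.
$$

Each $\log M_y$ is $1/s$-Lipschitz. By Jensen's inequality, $M_y*\mathcal N(0,\tau^2)\ge e^{-\tau/s}M_y$. We may therefore take $\tau_0=\eta s$.

Let $\Lambda_2(y)$ be $M_y$ normalized. It gives mass $1-O(\eta)$ to the cores of its own residue class, and these lie in $[-1,1]$. Let $\Delta_2$ return the residue class of the nearest site $\ell(n)$, with $n\in\mathbb Z^k$ and $|n|\le L$. Then $\Lambda_0=\Lambda_2\Lambda_1$ and $\Delta_0=c\circ\Delta_2$ have all the required properties. ∎

## C Technical Proofs of Section 6

**Proof of Proposition 1(a).** Let $\varepsilon=\max(\varepsilon_p,\varepsilon_c)$. When $\varphi=0$, the kernel $F_{u^i}$ is $F_{u^0}$ followed by a translation. Consistency at $u^i$ and at $u^0$ gives (8) with $e_1=\varepsilon$. Then (9) gives $\varepsilon\ge1/10$. ∎

**Proof of Proposition 1(b).** Label the states $0$ and $1$. Applying $DF_{u^0}$ shows that $\|E(0)-E(1)\|\ge1-2\varepsilon_p$. We may therefore assume that $\kappa<1$ and $h=|\mu_1-\mu_0|>0$. Let $b=(\mu_1-\mu_0)/h$.

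Couple the two encodings so that they differ by $hb$, and give both the same transition noise. Use the action that keeps the state if $\langle b,Ab\rangle\le0$, and the swap otherwise. Let $Y_x=\langle b,z'-\mu_0\rangle$ for the copy whose true next state is $x$. In both cases $Y_1-Y_0\le\kappa h$. Hence

$$
\Pr[Y_1>(1+\kappa)h/2]\le\Pr[Y_0>(1-\kappa)h/2].
$$

By consistency, the law of $Y_x$ is within $\varepsilon_c$ of $\mathcal N(xh,\sigma^2)$. Let $\Phi$ be the standard normal distribution function, and read $h/\sigma$ as $\infty$ when $\sigma=0$. Concavity of $\Phi$ on $[0,\infty)$ gives

$$
2\varepsilon_c\ge2\Phi\Big(\frac{(1-\kappa)h}{2\sigma}\Big)-1
\ge(1-\kappa)\Big[2\Phi\Big(\frac h{2\sigma}\Big)-1\Big]
=(1-\kappa)\|E(0)-E(1)\|.
$$

The right side is at least $(1-\kappa)(1-2\varepsilon_p)\ge1-\kappa-2\varepsilon_p$. ∎
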